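\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb R}
\def\OY{\Omega_Y}
\def\M{\mathcal M}
\def\W{\mathcal W}
\def\eps{\epsilon}
\def\gap{\mathrm{gap}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
{\Large\bf Uniqueness and consistency of global Fr\'echet regression for random objects via Hilbert and Krein embeddings}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Random objects are data in a metric space, such as distributions, shapes, rotations and trees. Global Fr\'echet regression, linear or kernel-based, predicts such an object by minimizing a weighted sum of squared distances in which some weights are negative. We ask on which spaces this works for every bounded response, and give two characterizations. First, on a complete separable metric space, the weak conditional Fr\'echet mean always exists and is unique and well separated if and only if the space is isometric to a closed convex subset of a Hilbert space. Second, on a compact subset of a Riemannian manifold or on a Euclidean cone, the kernel estimator is universally consistent if and only if, on bounded sets, the squared distance is a difference of two bounded squared Hilbert distances. The same holds for all compact metric spaces if consistency is required on every closed subset. Necessity holds already for the Gaussian kernel with distribution-valued predictors and any deterministic vanishing regularization. The condition holds for spheres and phylogenetic tree space. It fails for the rotation group $SO(3)$, for planar shapes with at least five landmarks, and for the Wasserstein space over $\R^q$, $q\ge2$. For the last space we exhibit a noiseless linear model with seven Euclidean predictors in which the Gaussian kernel estimator, with bandwidth in a fixed compact range, is inconsistent under every choice of regularization above $\exp(-n^{1/20})$.
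\end{abstract}

\section{Introduction}

Regression problems in which the response is a distribution, a shape, a rotation or a phylogenetic tree are now common. Such \emph{random objects} lie in a metric space $(\OY,d)$ and cannot be averaged. The regression target is therefore the conditional Fr\'echet mean
\begin{align}\label{eq:cfm}
E_\oplus(Y\mid X=x)=\operatorname*{argmin}_{y\in\OY}E[d^2(Y,y)\mid X=x].
\end{align}
\citet{PM} replaced the conditional expectation in \eqref{eq:cfm} by a least squares projection onto linear functions of $x$. \citet{BLX} replaced the linear functions by a reproducing kernel Hilbert space (RKHS), using the weak conditional expectation of \citet{LS}. They called the minimizer the \emph{weak conditional Fr\'echet mean} and estimated it with kernel ridge weights. The construction needs a kernel on the predictor space but only a distance on the response space. Bayesian and semi-supervised versions have followed \citep{FLX,SKK}.

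Two basic questions remain, both because the weights can be negative. The first is whether the target is well defined. Existence, uniqueness and separation of the minimizer are standing assumptions in this literature. They hold automatically on closed convex subsets of Hilbert spaces \citep[cf.][Theorem 6]{BLX}. On curved spaces there are sufficient conditions for existence that restrict the weights or the data \citep{NU,ZU}.

The second question is whether a rich RKHS recovers \eqref{eq:cfm}. \citet[Corollary 4]{BLX} show that it does under a range condition, which places $x\mapsto E[d^2(Y,y)\mid X=x]$ in the RKHS, up to a constant, for every $y$. For the Gaussian kernel all these functions must then be analytic. With a real response no such condition is needed: kernel ridge regression with a universal kernel is consistent for every bounded response. One would like the same to be true for random objects.

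In this work we answer both questions in terms of the geometry of $\OY$. Theorem~\ref{thm:unique} shows that, among complete separable spaces, the closed convex subsets of Hilbert spaces are the only ones on which the minimizer is always unique and well separated. Theorem~\ref{thm:main}, our main result, shows that consistency for all bounded responses is governed by a weaker property, which we call \emph{Krein type}: bounded sets must embed isometrically and boundedly into a space with an indefinite inner product. The equivalence holds for compact subsets of Riemannian manifolds and for Euclidean cones, and in a hereditary form for all compact metric spaces.

The dividing line is not smoothness. Tree space is singular, and the method is consistent there. The rotation group is a smooth symmetric space, and the method can fail there even for noiseless responses in an arbitrarily small ball. In the Wasserstein space over the plane it fails for a linear model with a predictor on a sphere in $\R^7$ (Theorem~\ref{thm:wass}). These results do not contradict the theorems of \citet{BLX}. They determine when the range condition can be dropped.

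The closest earlier work is on structured prediction. \citet{CRR16,CRR20} study the same estimator, without an intercept, for general losses. They prove universal consistency when the loss is an inner product of bounded continuous Hilbert-valued maps, and \citet{RCMR} verify this for smooth losses on manifolds. The sufficiency half of Theorem~\ref{thm:main} is essentially their result. The new half is the converse, which shows that this device of proof is in fact the exact condition for the method to work. The restriction belongs to the method, since other procedures are consistent under far weaker conditions \citep{CK}. A functional-analytic antecedent is the characterization by \citet{Kw} of operators that factor through a Hilbert space. \citet{DC} study the related notion of a positively decomposable kernel on the predictor space.

The paper proceeds as follows. Section 2 sets up the objectives and defines Krein type. Section 3 treats uniqueness and Section 4 treats consistency. Section 5 applies the results to common response spaces, and Section 6 discusses a remedy and some open questions. The proofs are in the Appendix.

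\section{Weak conditional Fr\'echet mean and spaces of Krein type}

\subsection{Signed weights at the population and sample levels}

Throughout, $(\OY,d)$ is complete and separable, and $X$ is a random element of a measurable space $\Omega_X$. The response $Y$ is always \emph{bounded}, that is, it takes values in a bounded subset of $\OY$. Every objective below has the form
\[
F_w(y)=\int d^2(a,y)\,w(da),
\]
where $w$ is a finite signed measure with total mass one and bounded support.

A \emph{model} is the span $V$ of finitely many functions $\psi_0=1,\psi_1,\dots,\psi_r$ that are orthonormal in $L_2(P_X)$. It is an RKHS with kernel $s_V(x,x')=\sum_j\psi_j(x)\psi_j(x')$, and the weak conditional expectation relative to it is the orthogonal projection onto $V$ \citep[Theorem 3]{BLX}. The weak conditional Fr\'echet mean at $x$ thus minimizes
\[
J_V(x,y)=E[s_V(x,X)\,d^2(Y,y)]
\]
over $y$. When $V$ consists of the affine functions on $\R^p$, this is the global linear regression of \citet{PM}.

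At the sample level, let $(X_i,Y_i)$, $i\le n$, be i.i.d.\ copies of $(X,Y)$, independent of $(X,Y)$. Let $\kappa$ be a positive definite kernel on $\Omega_X$ with RKHS $\M_X$. Write $\hat\mu$ and $\hat\Sigma$ for the sample mean and covariance operator of the $\kappa(\cdot,X_i)$. The Tikhonov-regularized objective of \citet{BLX} is
\begin{align*}
J_n(x,y)&=\sum_{i=1}^nw_{in}(x)\,d^2(Y_i,y),\\
w_{in}(x)&=n^{-1}\bigl[1+\ip{\kappa(\cdot,x)-\hat\mu,\ (\hat\Sigma+\eps_nI)^{-1}(\kappa(\cdot,X_i)-\hat\mu)}\bigr].
\end{align*}
For any numbers $U_i$, the sum $\sum_iw_{in}(x)U_i$ is the ridge fit $\hat c+\hat h(x)$, where $(\hat c,\hat h)$ minimizes
\begin{align}\label{eq:ridge}
n^{-1}\sum_{i=1}^n\{U_i-c-h(X_i)\}^2+\eps_n\|h\|^2_{\M_X},\qquad c\in\R,\ h\in\M_X .
\end{align}

The estimator $\hat f_n(x)$ is any measurable choice of a point at which $J_n(x,\cdot)$ is within $1/n$ of its infimum. For a sequence of models $V_k$, we define $f_k(x)$ from $J_{V_k}$ in the same way, with tolerance $1/k$. Our results hold for every such choice, including exact minimizers. We call $\hat f_n$ \emph{consistent} if its risk tends to the smallest possible value,
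\[
E\,d^2(Y,\hat f_n(X))\to E\inf_{y\in\OY}E[d^2(Y,y)\mid X],
\]
and likewise for $f_k$.

\subsection{Krein type and Euclidean cones}

\begin{definition}[Krein type]
The space $\OY$ is of Krein type if, for each bounded set $B$, there are bounded maps $\rho_+,\rho_-$ from $B$ into Hilbert spaces such that
\begin{align}\label{eq:krein}
d^2(a,y)=\|\rho_+(a)-\rho_+(y)\|^2-\|\rho_-(a)-\rho_-(y)\|^2,\qquad a,y\in B .
\end{align}
\end{definition}

It is convenient to express this through a norm. For $D:A\times B\to\R$, let $\|D\|_{A,B}$ be the infimum of $\sup_a\|u(a)\|\sup_y\|v(y)\|$ over all Hilbert-valued maps with $D(a,y)=\ip{u(a),v(y)}$. This is the factorization norm, often denoted by $\gamma_2$. Put
\[
\Gamma(A,B)=\|d^2\|_{A,B}.
\]
Then \eqref{eq:krein} holds if and only if $\Gamma(B,B)<\infty$. One direction follows by expanding the squares. For the other, $d^2=\ip{u,v}$ gives $\ip{u(a)-u(y),v(a)-v(y)}=-2d^2(a,y)$, and we take $\rho_\pm=(u\mp v)/\sqrt8$.

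We use two standard facts (\citealp[Chapter 5]{Pi}; \citealp{LSS}).
\begin{itemize}
\item[(F1)] $\|\cdot\|_{A,B}$ is a norm and is submultiplicative under pointwise products. It equals its supremum over finite subsets of $A$ and $B$.
\item[(F2)] For finite $A$ and $B$, $\|D\|_{A,B}$ is the maximum, over probability vectors $\alpha$ and $\beta$, of the trace norm of the matrix $(\sqrt{\alpha_a}\,D(a,y)\sqrt{\beta_y})$.
\end{itemize}
By the triangle inequality, $\Gamma$ is subadditive under finite unions in each argument.

\begin{definition}[Euclidean cone]
For $o\in\OY$, write $|y|=d(o,y)$ and $[a,y]=\{|a|^2+|y|^2-d^2(a,y)\}/2$. The space is a Euclidean cone with apex $o$ if there are maps $y\mapsto ty$, $t\ge0$, such that $|ty|=t|y|$ and $[a,ty]=t[a,y]$.
\end{definition}

Examples are the Wasserstein space $\W_2(\R^q)$, under dilation of measures, and the tree space of \citet{BHV}, under scaling of edge lengths.

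\section{Existence and uniqueness}

A minimizer is \emph{well separated} if every minimizing sequence converges to it. It is then unique. This is the population part of Assumption 11 of \citet{BLX}.

\begin{theorem}\label{thm:unique}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\OY$ is isometric to a closed convex subset of a Hilbert space.
\item[(b)] For every $X$, every bounded $Y$, every model $V$ and every $x$, the objective $J_V(x,\cdot)$ has a well separated minimizer.
\item[(c)] Statement (b) holds for $X\sim N(0,1)$ and the linear model $V=\mathrm{span}\{1,x\}$.
\end{enumerate}
If closed balls in $\OY$ are compact, it suffices in (c) to require uniqueness of the minimizer, and only for responses that take finitely many values.
\end{theorem}

For subsets of a Hilbert space, the theorem reduces to classical results on the convexity of Chebyshev sets, due to Bunt, Motzkin, and Efimov and Stechkin. See \citet{Bo} for these results and for the variational approach that we adapt. Here no linear or geodesic structure is assumed, and the Hilbert space is part of the conclusion.

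Nonuniqueness has a visible effect: it produces jumps that are absent from the conditional distribution.

\begin{corollary}\label{cor:jump}
Suppose that closed balls in $\OY$ are compact and that (a) fails. Then there is a finitely valued response $Y$, whose conditional probabilities given $X\sim N(0,1)$ are analytic in $X$, such that every version of the global linear Fr\'echet regression function is discontinuous.
\end{corollary}

\section{Convergence results}

\subsection{A necessary and sufficient condition for consistency}

We make the following assumption on the kernel. The range of $\eps_n$ is that of \citet{BLX}.

\begin{assumption}\label{as:kernel}
The kernel $\kappa$ is bounded and measurable, $\M_X$ is separable, and $\M_X$ is dense in $L_2(P_X)$ modulo constants. Moreover, $\eps_n\to0$ and $\sqrt n\,\eps_n\to\infty$.
\end{assumption}

The next proposition adapts the argument of \citet{CRR16} to the present setting.

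\begin{proposition}\label{prop:suff}
Let $\OY$ be of Krein type, and either bounded or a Euclidean cone. Then $\hat f_n$ is consistent under Assumption~\ref{as:kernel}. So is $f_k$, for any increasing sequence of models whose union is dense in $L_2(P_X)$.
\end{proposition}

For the converse we use a standard object-valued predictor. Let $\W$ be the space of distributions on $[0,1]$ with the Wasserstein distance $d_W$. A \emph{Gaussian scheme} consists of the kernels $\exp(-\gamma_nd_W^2)$ on $\W$ and regularization constants $\eps_n>0$, where both sequences are deterministic, $\inf_n\gamma_n>0$ and $\eps_n\to0$. The bandwidth may be fixed or may shrink, and $\eps_n$ may vanish at any speed.

\begin{proposition}\label{prop:escape}
Let $A,B,B_0$ be nonempty bounded sets with $\Gamma(A,B)=\infty$ and $\Gamma(A,B_0)<\infty$. Fix $o\in\OY$, $\eta>0$ and a Gaussian scheme. Then there are a predictor $X$ in $\W$, a response $Y=m(X)\in A\cup\{o\}$ with $P(Y=o)\ge1-\eta$, and integers $n_k\uparrow\infty$ such that
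\[
P\Bigl\{\inf_{y\in B}J_{n_k}(X,y)\le\inf_{y\in B_0}J_{n_k}(X,y)-k\Bigr\}\to1 .
\]
The same holds with $J_{V_k}$ in place of $J_{n_k}$, for some increasing sequence of models with dense union.
\end{proposition}

In words, the estimated objective develops arbitrarily deep wells in $B$, although the true objective is nonnegative. The location of a well changes with $x$. For this reason the convergence of $J_{V_k}(\cdot,y)$ in $L_2(P_X)$, which holds for each fixed $y$, does not detect it. We can now state the main result.

\begin{theorem}\label{thm:main}
Consider the following statements.
\begin{enumerate}
\item[(a)] $\OY$ is of Krein type.
\item[(b)] The weak conditional Fr\'echet means $f_k$ are consistent for every $X$, every bounded $Y$, and every increasing sequence of models with dense union.
\item[(c)] The estimator $\hat f_n$ is consistent for every $X$ and every bounded $Y$, whenever Assumption~\ref{as:kernel} holds.
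\item[(d)] For some Gaussian scheme, $\hat f_n$ is consistent for every predictor $X$ in $\W$ and every bounded noiseless response $Y=m(X)$.
\end{enumerate}
If $\OY$ is a compact subset of a smooth Riemannian manifold, with the geodesic distance of the manifold, or a Euclidean cone, then the four statements are equivalent.

If $\OY$ is any compact metric space, then (a) is equivalent to each of (b), (c) and (d), when these are required with every nonempty closed subset of $\OY$ as the response space.
\end{theorem}

The proof shows how the method fails. In the manifold case, the responses can be confined to an arbitrarily small ball, while $d(\hat f_{n_k}(X),Y)\ge r$ with probability tending to one, for a constant $r>0$ that depends only on the space. In a cone, $d(\hat f_{n_k}(X),Y)\to\infty$ in probability.

The passage to closed subsets cannot be omitted in general. Take finite spaces $M_j$ with diameter at most $2^{-j}$ and $\Gamma(M_j,M_j)\to\infty$; rescaled subsets of $SO(3)$ will do, by Theorem~\ref{thm:examples} below. Their product, with $d^2=\sum_jd_j^2$, is compact and not of Krein type. Yet the minimization separates into coordinates. The excess risk in coordinate $j$ is at most $4^{-j}$ and tends to zero by Proposition~\ref{prop:suff}, so (b) and (c) hold.

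\subsection{Euclidean predictors and data-driven tuning}

The predictor in Proposition~\ref{prop:escape} is infinite-dimensional, and its law depends on the scheme. The next theorem gives one explicit distribution that has neither feature.

\begin{theorem}\label{thm:wass}
Let $\OY=\W_2(\R^q)$ with $q\ge2$, let $X$ be uniform on the unit sphere $S^6\subset\R^7$, and let $\kappa(x,x')=\exp(-\gamma\|x-x'\|^2)$. There are affine maps $a_1,\dots,a_6:\R^7\to\R^q$ such that the response
\[
Y=m(X),\qquad m(x)=\frac16\sum_{j=1}^6\delta_{a_j(x)},
\]
has the following properties.
\begin{enumerate}
\item On the unit ball, $d(m(x),m(x'))$ is a constant multiple of $\|x-x'\|$.
\item For all $0<\gamma_0\le\gamma_1<\infty$ there is a function $\omega$ on $(0,\infty)$, with $\inf\omega>0$ and $\omega(\eps)\to\infty$ as $\eps\to0$, such that with probability tending to one
\[
d(\hat f_n(x),m(x))\ge\omega(\eps)
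\]
simultaneously for all $x\in S^6$, all $\gamma\in[\gamma_0,\gamma_1]$ and all regularization constants $\eps\ge\exp(-n^{1/20})$.
\end{enumerate}
\end{theorem}

The data follow a noiseless linear model inside a flat convex piece of $\OY$. Still, no rule for choosing $(\gamma,\eps)$ in this range gives a consistent estimator, even a rule that knows $m$. The cause is a crease of $x'\mapsto d^2(m(x'),y)$ for points $y$ away from the data. A sharp spectral cutoff focuses a spherical crease onto its center, as in the phenomenon of \citet{Pin} for Fourier expansions. Our lower bound $\omega$ grows slowly, at most as a power of $\log(1/\eps)$.

\section{Commonly observed random objects}

\begin{theorem}\label{thm:examples}
\begin{enumerate}
\item The following are of Krein type: closed subsets of Hilbert spaces, round spheres, compact subsets of Cartan--Hadamard manifolds, and the tree space of \citet{BHV} with any fixed number of leaves.
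\item The following are not of Krein type: $SO(3)$ and the projective spaces $\mathbb{RP}^q$ and $\mathbb{CP}^q$, $q\ge3$, with their standard geodesic distances, and $\W_2(\R^q)$, $q\ge2$.
\end{enumerate}
\end{theorem}

In part 1, the first two cases are elementary and the third is due to \citet{RCMR}. Tree space needs a new argument because its squared distance is not smooth. In part 2, $\mathbb{CP}^q$ is Kendall's space of planar shapes with $q+2$ landmarks. Table~\ref{tab} collects the consequences.

\begin{table}[h]
\centering
\caption{Whether the minimizer is unique and well separated, and whether the estimator is consistent under Assumption~\ref{as:kernel}, for all bounded responses.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|}
\hline
Response space & Unique & Consistent\\ \hline
Distributions on a compact interval (Wasserstein) & yes & yes\\
Correlation matrices (Frobenius) & yes & yes\\
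Spheres & no & yes\\
Trees with at least four leaves & no & yes\\
Rotations of $\R^3$ & no & no\\
Planar shapes with at least five landmarks & no & no\\
Distributions on $\R^q$, $q\ge2$ (Wasserstein) & no & no\\ \hline
\end{tabular}
\end{table}

\section{Discussion}

Although the weak conditional Fr\'echet mean is defined through distances alone, its distribution-free guarantees depend on a linear structure in the response space. On a compact space, consistency can be restored by removing the negative weights.

\begin{proposition}\label{prop:repair}
Let $\OY$ be compact. Let $u$ be a continuous Hilbert-valued map on $\OY$ such that $\int u\,d\mu$ determines the probability measure $\mu$, for example the feature map of a universal kernel. Let $\hat P_x$ be the probability measure for which $\int u\,d\hat P_x$ is nearest to $\sum_iw_{in}(x)u(Y_i)$. Under Assumption~\ref{as:kernel}, any measurable choice of a Fr\'echet mean of $\hat P_x$ is consistent.
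\end{proposition}

Several questions remain. At the sample level we proved necessity for the Gaussian kernel. We do not know the exact condition for the Laplacian kernel, or for the Gaussian kernel in a fixed finite dimension. Theorem~\ref{thm:wass} shows only that some condition is needed in $\R^7$. Also, replacing separation by mere uniqueness in Theorem~\ref{thm:unique}, without compactness, would include the problem of the convexity of Chebyshev sets in Hilbert space, which we do not address.

\appendix
\section{Proofs}

\subsection{Proofs of Theorem~\ref{thm:unique} and Corollary~\ref{cor:jump}}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Under (a), $F_w(y)=\|y-\bar w\|^2+\text{const}$, where $\bar w=\int a\,w(da)$. The projection $b$ of $\bar w$ onto $\OY$ satisfies $F_w(y)-F_w(b)\ge\|y-b\|^2$. This gives (b), and (b) implies (c).

Assume (c). Any $w$ can be written as $(1+t)P_1-tP_0$ with $t\ge0$ and probability measures $P_0,P_1$ carried by the support of $w$. Let $Y$ have conditional law $P_1$ when $X>0$ and $P_0$ otherwise. Since $s_V(x,X)=1+xX$, we get $J_V(x,\cdot)=F_w$ at $x=\sqrt{2\pi}\,(t+1/2)$. So every $F_w$ has a well separated minimizer $b(w)$.

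\emph{Step 1: approximate midpoints.} Fix $y_0,y_1$, and put $D=d^2(y_0,y_1)$ and $g=\{d^2(\cdot,y_0)+d^2(\cdot,y_1)\}/2$. For $z\in\OY$ let $h_z=g-d^2(\cdot,z)$. Direct calculation gives
\begin{align}\label{eq:avg}
\tfrac12h_z(z)+\tfrac14h_z(y_0)+\tfrac14h_z(y_1)=D/4 .
\end{align}
We claim that, for every bounded set $A\ni y_0$ and every $\eta>0$, there is $z$ with
\begin{align}\label{eq:osc}
d^2(y_0,z)\le D,\qquad |h_z(a)-h_z(a')|\le2\eta\quad(a,a'\in A).
\end{align}
On the complete metric space $\{w\in\ell_1(A):\sum_aw_a=1\}$ define
\[
\Psi(w)=\tfrac12\{F_w(y_0)+F_w(y_1)\}-\min_yF_w(y)=\sup_z\int h_z\,dw .
\]
This function is nonnegative and lower semicontinuous, and $\Psi(\delta_{y_0})=D/2$. The variational principle of \citet{Ek} gives $w$ such that
\[
\eta\|w-\delta_{y_0}\|_1\le D/2,\qquad \Psi(w')\ge\Psi(w)-\eta\|w'-w\|_1\ \text{ for all }w' .
\]
Let $z=b(w)$. Take $\nu\in\ell_1(A)$ with total mass zero, and put $z_t=b(w+t\nu)$ for $0<t\le1$. The triangle inequality gives
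\begin{align}\label{eq:coercive}
|F_{w'}(y)-d^2(y_0,y)|\le C_A\|w'\|_1\{1+d(y_0,y)\},
\end{align}
so the $z_t$ are bounded. Hence $F_w(z_t)\le F_w(z)+t\{F_\nu(z)-F_\nu(z_t)\}\to F_w(z)$ as $t\to0$, and $z_t\to z$ by separation. Moreover,
\[
-\eta t\|\nu\|_1\le\Psi(w+t\nu)-\Psi(w)\le t\int h_{z_t}\,d\nu .
\]
Dividing by $t$, letting $t\to0$ and using $\pm\nu$, we obtain $|\int h_z\,d\nu|\le\eta\|\nu\|_1$. The choice $\nu=\delta_a-\delta_{a'}$ gives the second part of \eqref{eq:osc}. The choice $\nu=w-\delta_{y_0}$ gives $h_z(y_0)\ge\Psi(w)-D/2\ge-D/2$, which is the first part.

\emph{Step 2: exact midpoints.} For integers $k>\sqrt D$, apply \eqref{eq:osc} with $\eta=1/k$ and $A$ the ball of radius $k$ about $y_0$. The resulting points $z_k$ lie in all these balls. By \eqref{eq:avg}, $|h_{z_k}-D/4|\le2/k$ on the $k$th ball. Thus $d^2(z_l,z_k)=h_{z_l}(z_l)-h_{z_k}(z_l)\le2/k+2/l$, and $z_k$ converges to a point $z$ with
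\begin{align}\label{eq:apol}
d^2(a,z)=\tfrac12d^2(a,y_0)+\tfrac12d^2(a,y_1)-\tfrac14d^2(y_0,y_1)\qquad\text{for all }a .
\end{align}

Suppose instead that closed balls are compact and that we know only uniqueness for finitely supported $w$. By \eqref{eq:coercive} these minimizers exist and are well separated, so Step 1 applies to finite $A$. The sets of $z$ satisfying \eqref{eq:osc} are compact and have the finite intersection property. A common point has $h_z$ constant, and \eqref{eq:apol} follows from \eqref{eq:avg}.

\emph{Step 3: the embedding.} Let $\mu$ be uniform on $2^k$ points, with repetitions allowed. Iterating \eqref{eq:apol} gives a point $z_\mu$ and a constant $c_\mu$ with $d^2(\cdot,z_\mu)=F_\mu-c_\mu$. Evaluation at $z_\mu$ gives $c_\mu=F_\mu(z_\mu)=\int F_\mu\,d\mu-c_\mu$. For two such measures, therefore,
\[
0\le d^2(z_\mu,z_{\mu'})=\int F_{\mu'}\,d\mu-c_\mu-c_{\mu'}=-\frac12\iint d^2(a,y)\,(\mu-\mu')(da)\,(\mu-\mu')(dy).
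\]
By scaling and continuity, $\sum_{i,j}\nu_i\nu_jd^2(y_i,y_j)\le0$ whenever $\sum_i\nu_i=0$. By \citet{Sch}, $\OY$ then embeds isometrically in a Hilbert space. The image is closed by completeness and contains midpoints by \eqref{eq:apol}, so it is convex.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:jump}]
By Theorem~\ref{thm:unique}, some finitely supported $w$ has two minimizers $y\ne y'$. Choose a finitely supported probability measure $P_0$ that charges every atom of $w$ and has so much mass at $y$ that $F_{P_0}(y)<F_{P_0}(y')$. Put $\nu=w-P_0$, so that $F_\nu(y)>F_\nu(y')$. For small $c>0$, let $Y$ have conditional law $P_0+c\tanh(X)\,\nu$. Then $J_V(x,\cdot)=F_w+(x/x_0-1)F_\nu$, where $1/x_0=cE[X\tanh X]>0$. Any minimizer $z$ satisfies $F_\nu(z)\le F_\nu(y')$ if $x>x_0$, and $F_\nu(z)\ge F_\nu(y)$ if $x<x_0$. Since $F_\nu$ is continuous, no selection is continuous at $x_0$.
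\end{proof}

\subsection{Proofs of Propositions~\ref{prop:suff} and~\ref{prop:repair}}

\begin{lemma}\label{lem:ridge}
Let $u$ be a bounded Borel map into a separable Hilbert space $H$. Put $g(x)=E[u(Y)\mid X=x]$ and $\hat g(x)=\sum_iw_{in}(x)u(Y_i)$. Under Assumption~\ref{as:kernel}, $E\|\hat g(X)-g(X)\|^2\to0$.
\end{lemma}

\begin{proof}
Write $U=u(Y)$ and $\phi=\kappa(\cdot,X)$. Applying \eqref{eq:ridge} to each coordinate shows that $\hat g(X)=\hat c+\hat T\phi$, where $(\hat c,\hat T)$ minimizes the sample mean of $\|U-c-T\phi\|^2$ plus $\eps_n\|T\|_{\rm HS}^2$. Comparison with $(0,0)$ gives $\|\hat T\|_{\rm HS}\le C\eps_n^{-1/2}$, and hence also $\|\hat c\|\le C\eps_n^{-1/2}$.

For such $(c,T)$, the loss is an affine function, with slope of norm $O(1/\eps_n)$, of the bounded Hilbert-valued variable $(\|U\|^2,U,\phi,U\otimes\phi,\phi\otimes\phi)$. So the largest difference between the sample and population losses has expectation $O(1/(\eps_n\sqrt n))=o(1)$. It follows that
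\[
\limsup_nE\|\hat g(X)-g(X)\|^2\le E\|c+T\phi-g(X)\|^2
\]
for each fixed $(c,T)$. The right side can be made arbitrarily small by density.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
We first settle measurability. Suppose a continuous function on $B\times B$ equals $\ip{u(a),v(y)}$ with $u,v$ bounded. Project $u$ onto the closed span of $v(B)$, and then $v$ onto the closed span of the new $u(B)$. Both maps become weakly continuous, and the last span is separable because $B$ is. So $u$ and $v$ may be taken to be Borel maps into a separable space.

Write $J(x,y)=E[d^2(Y,y)\mid X=x]$. If $\OY$ is bounded, factor $d^2=\ip{u,v}$. Then $J_n(x,y)-J(x,y)=\ip{\hat g(x)-g(x),v(y)}$, and hence
\[
J(x,\hat f_n(x))-\inf_yJ(x,y)\le C\|\hat g(x)-g(x)\|+1/n .
\]

If $\OY$ is a cone, factor $[a,y]=\ip{u(a),v(y)}$ on a ball of radius $R\ge1$ about $o$ that contains the values of $Y$. By homogeneity the factorization extends to all $y$, with $\|v(y)\|\le C|y|$. Then $J_n(x,y)-J_n(x,o)=|y|^2-2\ip{\hat g(x),v(y)}$, and likewise for $J$ and $g$. In particular $|\hat f_n(x)|\le2C\|\hat g(x)\|+1$, and the infimum of $J(x,\cdot)$ may be restricted to $|y|\le2R$. So the left side of the last display is at most $C'\|\hat g(x)-g(x)\|(1+\|\hat g(x)\|)+1/n$.

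In both cases Lemma~\ref{lem:ridge} gives consistency. For $f_k$, replace $\hat g$ by the coordinatewise projection of $g$ onto $V_k$, which tends to $g$ in mean square.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
The means $\int u\,d\mu$ form a compact convex set that contains $g(x)$. Hence $\|\int u\,d\hat P_x-g(x)\|\le\|\hat g(x)-g(x)\|$. This set is homeomorphic to the set of probability measures with the weak topology, so the map $\int u\,d\mu\mapsto F_\mu$ is uniformly continuous for the supremum norm. By Lemma~\ref{lem:ridge} and bounded convergence, $E\sup_y|F_{\hat P_X}(y)-J(X,y)|\to0$. The excess risk is at most twice this quantity.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:escape}}

We turn a large factorization norm into a design on which linear regression fails. We then make the Gaussian kernel imitate that regression, and superpose infinitely many such designs at separated scales.

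Put $\|x\|_*=\sum_jj|x_j|$ and $K=\{x\in\ell_2:\|x\|_*\le1/5\}$. For $x\in K$, the function $t\mapsto t+\sqrt2\sum_jx_j\sin(\pi jt)$ increases from $0$ to $1$ on $[0,1]$, so it is a quantile function. This embeds the compact set $K$ isometrically in $\W$, and we construct $X$ in $K$. Let $\Delta$ bound $d^2$ on $(A\cup\{o\})\times(B\cup B_0)$. For an objective $J$ write
\[
\gap(J)=\inf_{y\in B_0}J(X,y)-\inf_{y\in B}J(X,y).
\]

\begin{lemma}\label{lem:dual}
There are arbitrarily large numbers $G$ with the following property. For some finite sets $A_1\subset A$ and $B_1\subset B$, positive probability vectors $\alpha$ and $\beta$ on them, and vectors $\zeta_a,\zeta'_y\in\R^r$,
\[
\sum_a\alpha_a\zeta_a\zeta_a^\top=\sum_y\beta_y\zeta'_y\zeta_y'^\top=I_r,\qquad
\sum_a\alpha_ad^2(a,y)\ip{\zeta_a,\zeta'_y}=G\quad\text{for every }y\in B_1 .
\]
\end{lemma}

\begin{proof}
By (F1), choose finite subsets on which $\Gamma$ has an arbitrarily large value $G$. Take maximizing $\alpha,\beta$ in (F2), and let $A_1,B_1$ be their supports. Write a singular value decomposition of the matrix in (F2) as $P\Lambda Q^\top$, where $P$ and $Q$ have $r$ orthonormal columns, with rows $P_a$ and $Q_y$. Put $c_y=\sum_a\sqrt{\alpha_a}\,d^2(a,y)\ip{P_a,Q_y}$.

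For a unit vector $b$, the sum $\sum_yb_yc_y$ is the trace inner product of the contraction $PQ^\top$ with the matrix $(\sqrt{\alpha_a}\,d^2(a,y)b_y)$. By (F2) it is at most $G$, and equality holds at $b_y=\sqrt{\beta_y}$. Hence $c_y=G\sqrt{\beta_y}$ for every $y$. Take $\zeta_a=P_a/\sqrt{\alpha_a}$ and $\zeta'_y=Q_y/\sqrt{\beta_y}$.
\end{proof}

Call $(X,Y)$ \emph{simple} if $X$ takes finitely many values in some $\R^q\subset\ell_2$ and $Y\in A\cup\{o\}$ is a function of $X$.

\begin{lemma}\label{lem:step}
Let $(X',Y')$ be simple, and let $\delta,L>0$. On an enlarged probability space there are a simple pair $(X,Y)$, a model $V$ for $X$, and a sample size $n\ge L$ such that:
\begin{enumerate}
\item $X$ is obtained by appending coordinates to $X'$, and $V$ contains all functions of $X'$;
\item $\|X-X'\|_*\le\delta$ and $P(Y\ne Y')\le\delta$;
\item each of the events $\gap(J_V)\ge L$ and $\gap(J_n)\ge L$ has probability at least $1-\delta$.
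\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the design.} Let $0<p<\min(1,\delta/8)$, and take the objects of Lemma~\ref{lem:dual}, with $G$ to be chosen. Let $\xi$ and $\tau$ be independent of each other and of $X'$. The variable $\xi$ has law $p\alpha+(1-p)\beta$ on the disjoint union of $A_1$ and $B_1$. The variable $\tau$ equals $\sqrt{(1-p)/p}$ with probability $p$, and $-\sqrt{p/(1-p)}$ otherwise. Put $Z=\tau\zeta_\xi$ if $\xi\in A_1$, and $Z=\tau\zeta'_\xi$ if $\xi\in B_1$. Then $EZ=0$ and $EZZ^\top=I_r$.

Let $\chi$ be the indicator of $\{\xi\in A_1,\ \tau>0\}$, an event of probability $p^2$. Set $Y=\xi$ if $\chi=1$, and $Y=Y'$ otherwise. Let $S$ be the finite set of values that $(X',\xi,\tau)$ takes with positive probability. Let $V\subset\R^S$ consist of the functions $b_0(X')+\ip{b_1(X'),Z}$, and let $\Pi$ be the $L_2$ projection onto $V$. The objective $J_V(\cdot,y)=\Pi d^2(Y,y)$ equals
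\[
E[d^2(Y,y)\mid X']-d^2(Y',y)\ip{Z,E(\chi Z)}+p\sqrt{p(1-p)}\sum_a\alpha_ad^2(a,y)\ip{Z,\zeta_a}.
\]
By Bessel's inequality, $\ip{Z,E(\chi Z)}$ has second moment at most $p^2$. So, outside an event of probability $p^2$, the first two terms together are at most $2\Delta$ for all $y\in B$. On the event $\{\xi\in B_1,\ \tau<0\}$, which has probability $(1-p)^2$, the third term at $y=\xi$ equals $-p^2G$.

On $(A\cup\{o\})\times B_0$ we can write $d^2=\ip{u,v}$ with $\|u\|\le G_0$ and $\|v\|\le1$, where $G_0$ does not depend on $G$. Then $\sup_{y\in B_0}|J_V(\cdot,y)|\le\|\Pi u(Y)\|$, which has second moment at most $G_0^2$. So this supremum is at most $G_0/p$ outside an event of probability $p^2$. Choose $G$ with $p^2G\ge2\Delta+G_0/p+L+1$. Then
\begin{align}\label{eq:gap}
P\{\gap(J_V)\ge L+1\}\ge(1-p)^2-2p^2\ge1-\delta/2 .
\end{align}

\emph{Step 2: the Gaussian kernel.} We use a flat limit, in the spirit of \citet{BATU}. Let $\ell$ be a real-valued one-to-one function of $(\xi,\tau)$. For sample size $n$ put $s=\eps_n^{1/3}$ and
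\[
X=(X',\gamma_n^{-1/2}T),\qquad T=(sZ,s^2\ell).
\]
Thus $X$ determines $(X',\xi,\tau)$, and $\|X-X'\|_*\le\delta$ for large $n$. In the coordinates $(x',t)$ the kernel is $\exp(-\gamma_n\|x'-\tilde x'\|^2)\exp(-\|t-\tilde t\|^2)$, so its RKHS is a tensor product. We need two facts, with constants independent of $n$.

(i) The restriction to $S$ of any $h$ in the RKHS lies within $Cs^2\|h\|$ of $V$. Indeed, the first and second derivatives of $h$ in $t$ are bounded by $C\|h\|$, and we expand about $t=0$.

(ii) Every member of $V$ is the limit on $S$ of functions $h_n$ with $\|h_n\|\le C/s$. Indeed, the Gram matrix of $\exp(-\gamma\|x'-\tilde x'\|^2)$ at the values of $X'$ is nonsingular, is continuous in $\gamma$, and tends to the identity as $\gamma\to\infty$. Since $\inf\gamma_n>0$, the indicator of each value of $X'$ has an interpolant of bounded norm. Multiply these interpolants by $e^{-\|t\|^2}$ and by $s^{-1}t_je^{-\|t\|^2}$, $j\le r$, which have norms $O(1/s)$ in the second factor.

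Fix $f\in\R^S$, and let $\tilde f_n=\hat c+\hat h$ be its ridge fit. The empirical norm on $\R^S$ converges almost surely to the $L_2$ norm $\|\cdot\|_2$. Compare $\tilde f_n$ in \eqref{eq:ridge} with the functions given by (ii) for $\Pi f$. Since $\eps_n/s^2\to0$, the sequence $\tilde f_n$ is bounded in $\R^S$ and
\[
\limsup_n\bigl\{\|f-\tilde f_n\|_2^2+\eps_n\|\hat h\|^2\bigr\}\le\|f-\Pi f\|_2^2 .
\]
By (i), the distance from $\tilde f_n$ to $V$ is $O(s^2\eps_n^{-1/2})=o(1)$. So every limit point of $\tilde f_n$ lies in $V$ and is as close to $f$ as $\Pi f$ is. Hence $\tilde f_n\to\Pi f$ almost surely.

Apply this to the indicators of the finitely many values of $Y$. By linearity, $J_n\to J_V$ uniformly on $S\times(B\cup B_0)$, almost surely. With \eqref{eq:gap}, any large $n$ has the required properties.
\end{proof}

We finish with a gliding hump argument. Start from $X^{(0)}=0$ and $Y^{(0)}=o$, and put $n_0=0$. Given $(X^{(k-1)},Y^{(k-1)})$, apply Lemma~\ref{lem:step} with $L=n_{k-1}+k+1$ and
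\[
\delta=\delta_k=2^{-k}\min\{\eta,\,1/5,\,\theta_1,\dots,\theta_{k-1}\}
\]
to obtain $(X^{(k)},Y^{(k)})$, $V_k$ and $n_k$. Then choose $\theta_k\le1/(kn_k)$ positive and so small that two conditions hold. First, $\theta_k\Delta\sup|s_{V_k}|\le1/2$. Second, moving each of $x,X_1,\dots,X_{n_k}$ within $K$ by at most $\theta_k$ changes the weight vector $(w_{in_k}(x))_i$ by at most $1/(2\Delta)$ in $\ell_1$. This is possible because the weights are continuous on the compact set $K^{n_k+1}$.

The $X^{(k)}$ converge uniformly to some $X\in K$ with $\|X-X^{(k)}\|\le\theta_k$. By the Borel--Cantelli lemma, $Y^{(k)}$ is eventually constant almost surely. Its limit $Y$ satisfies $P(Y\ne Y^{(k)})\le\theta_k$ and $P(Y\ne o)\le\eta$. Each $X^{(k)}$ consists of initial coordinates of $X$. Hence $Y$ is a measurable function of $X$, and the $V_k$ increase and have dense union in $L_2(P_X)$.

Passing from $(X^{(k)},Y^{(k)})$ to $(X,Y)$ changes $J_{V_k}$ by at most $1/2$ on $B\cup B_0$. The same is true of $J_{n_k}$ when no response in the sample changes, an event of probability at least $1-1/k$. So each gap is at least $k$ with probability at least $1-\delta_k-1/k$. \qed

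\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:cone}
In a Euclidean cone, $F_w(y)\le\inf F_w+1$ implies $|y|\ge\{F_w(o)-\inf F_w\}^{1/2}-1$.
\end{lemma}

\begin{proof}
We have $F_w(y)-F_w(o)=|y|^2-2l(y)$, where $l(y)=\int[a,y]\,w(da)$ is positively homogeneous. Put $\Lambda=\sup_{|y|\le1}l(y)\in[0,\infty)$. Then $\inf F_w=F_w(o)-\Lambda^2$ and $F_w(y)-\inf F_w\ge(|y|-\Lambda)^2$.
\end{proof}

Krein type passes to subsets, so in all cases (a) implies (b) and (c) by Proposition~\ref{prop:suff}. The space $\W$ is isometric to a compact subset of $L_2[0,1]$, and the Gaussian RKHS on such a set is dense in the continuous functions \citep{CS}. So (c) implies (d), with $\gamma_n=1$ and $\eps_n=n^{-1/4}$.

Suppose that (a) fails, and fix any Gaussian scheme. We show that (d) fails, and hence also (c). The same argument with $J_{V_k}$ shows that (b) fails. The responses of Proposition~\ref{prop:escape} are noiseless, so their minimal risk is zero.

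\emph{Cones.} Take a bounded set $A=B$ with $\Gamma(B,B)=\infty$, let $o$ be the apex, and let $B_0=\{o\}$. By Proposition~\ref{prop:escape} and Lemma~\ref{lem:cone}, $|\hat f_{n_k}(X)|\ge\sqrt k-1$ with probability tending to one, while $Y$ is bounded.

\emph{Manifolds.} By compactness there is $r>0$ such that, for each $o\in\OY$, the ball of radius $3r$ about $o$ in the manifold is a normal coordinate ball, and $d^2$ is smooth on its product with itself. Multiply $d^2$ by a smooth cutoff and expand it in an absolutely convergent Fourier series in these coordinates. Each term has factorization norm bounded by a constant times its coefficient. So $\Gamma(B_0,B_0)<\infty$ for $B_0=\{y\in\OY:d(o,y)\le2r\}$.

Cover $\OY$ by finitely many of its balls of any fixed radius $r'\le r$. By subadditivity one of them, say $A$ with center $o$, has $\Gamma(A,\OY)=\infty$. Apply Proposition~\ref{prop:escape} with $B=\OY$. Then $Y\in A$, while $\hat f_{n_k}(X)\notin B_0$ with probability tending to one. On that event $d(\hat f_{n_k}(X),Y)\ge r$.

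\emph{General compact spaces.} Since (a) fails, $\OY$ is infinite. Fix three distinct points, and cover $\OY$ by finitely many closed sets, each containing at most one of them. Two of these sets, $A$ and $B$, possibly equal, have $\Gamma(A,B)=\infty$. One of the three points, say $o$, lies outside $A\cup B$. Take $A\cup B\cup\{o\}$ as the response space, a choice that does not depend on the scheme. Apply Proposition~\ref{prop:escape} with $B_0=\{o\}$ and $\eta=1/2$. Then $\hat f_{n_k}(X)\in A\cup B$ with probability tending to one, whereas $P(Y=o)\ge1/2$ and $d(o,A\cup B)>0$. \qed

\subsection{Proof of Theorem~\ref{thm:wass}}

Constants may depend on $\gamma_0$ and $\gamma_1$, but not on $x$, $\gamma$, $\eps$ or $n$.

\emph{Step 1: a crease in the distance.} We work in a plane $\mathbb C\subset\R^q$. For $a\in\mathbb C^6=\R^{12}$, let $\bar a$ denote the uniform measure on $a_1,\dots,a_6$, with indices taken modulo 6. Then $6d^2(\bar a,\bar y)$ is the minimum over permutations $\sigma$ of $\sum_j|a_j-y_{\sigma(j)}|^2$.

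Put $a^0_j=e^{\pi ij/3}$ and $y^0_j=e^{\pi i(j+1/2)/3}$. The points of $y^0$ nearest to $a_j^0$ are $y_j^0$ and $y_{j-1}^0$. Hence exactly two permutations are optimal at $(a^0,y^0)$, namely $j\mapsto j$ and $j\mapsto j-1$. With $(D_\pm y)_j=y_j\pm y_{j-1}$, it follows that near $(a^0,y^0)$
\[
6d^2(\bar a,\bar y)=\|a\|^2+\|y\|^2-\ip{a,D_+y}-|\ip{a,D_-y}| .
\]
The range $H_0$ of $D_-$ is the ten-dimensional space of centered configurations. It contains $a^0$, and $\ip{a^0,D_-y^0}=0$. Let $O$ be a linear isometry from $\R^7$ into the orthogonal complement of $\{a^0,D_-y^0\}$ in $H_0$, and let $D_-^\dagger$ be a linear right inverse of $D_-$ on $H_0$. For a small fixed $r>0$ define
\[
a(x)=a^0+rOx,\qquad m(x)=\overline{a(x)},\qquad y(x,t)=y^0+rD_-^\dagger(Ox-rta^0/6).
\]
On the unit ball the identity permutation is optimal between $a(x)$ and $a(x')$, so $d^2(m(x),m(x'))=r^2\|x-x'\|^2/6$. This is part 1. Also $\ip{a(x'),D_-y(x,t)}=r^2(\ip{x,x'}-t)$. For $x,x'\in S^6$ and $|t|\le1$ we get
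\begin{align}\label{eq:crease}
d^2\bigl(m(x'),\overline{y(x,t)}\bigr)=l_{x,t}(x')-\frac{r^2}6\,|\ip{x,x'}-t| ,
\end{align}
where $l_{x,t}$ is affine with bounded coefficients.

\emph{Step 2: the ridge fit of a polynomial.} On $S^6$ the kernel has eigenvalue $\mu_k=c_\gamma I_{k+5/2}(2\gamma)>0$ on the spherical harmonics of degree $k$, where $I$ is the modified Bessel function \citep{MNY}. These harmonics form a space of dimension $d_k=O(k^5)$. Termwise comparison of the Bessel series gives
\begin{align}\label{eq:eig}
\mu_{k+1}\le\gamma_1\mu_k/(k+1),\qquad\text{so}\qquad\mu_k\le\gamma_1^k/k!\,.
\end{align}
Write $f^{[k]}$ for the component of $f$ of degree $k$. After minimizing over the intercept, the penalty in \eqref{eq:ridge} is $\eps Q(f)$ with $Q(f)=\sum_{k\ge1}\|f^{[k]}\|_2^2/\mu_k$. The population fit is $Tf=\sum_k\lambda_kf^{[k]}$, where $\lambda_0=1$ and $\lambda_k=\mu_k/(\mu_k+\eps)$ for $k\ge1$.

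Let $L=\lceil n^{1/20}\rceil$. We claim that, on an event of probability tending to one,
\begin{align}\label{eq:fit}
\Bigl|\sum_iw_{in}(x)f(X_i)-Tf(x)\Bigr|\le Cn^{-1/60}\|f\|_2
\end{align}
for all polynomials $f$ of degree at most $L$, all $x\in S^6$, all $\gamma\in[\gamma_0,\gamma_1]$ and all $\eps\ge e^{-L}$.

These polynomials form a space of dimension $M=O(n^{3/10})$, and the squares of an orthonormal basis sum to $M$ at every point. So the empirical Gram matrix of the basis has expected squared Frobenius distance at most $M^2/n$ from the identity. Our event is that this distance is at most $\delta=n^{-1/6}$.

Let $e$ be the sample fit minus $Tf$, and write $\ip{\cdot,\cdot}_n$ for the empirical inner product. Subtracting the two sets of normal equations gives
\[
R^2:=\|e\|_n^2+\eps Q(e)=\ip{f-Tf,e}_n-\ip{f-Tf,e}_2 .
\]
Split $e=e'+e''$ into degrees at most $L$ and above $L$. For large $n$, \eqref{eq:eig} gives $\sum_{k>L}\mu_kd_k\le\delta^2e^{-L}$. By the Cauchy--Schwarz inequality, $\|e''\|_\infty\le\delta R$. Hence $\|e'\|_2\le2\|e'\|_n\le4R$. Since $f-Tf$ is orthogonal to $e''$ and has norm at most $\|f\|_2$,
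\[
R^2\le\delta\|f\|_2\|e'\|_2+2\|f\|_2\|e''\|_\infty\le6\delta\|f\|_2R .
\]
Thus $\|e\|_\infty\le(4\sqrt M+\delta)R\le C\sqrt M\,\delta\|f\|_2$, which is \eqref{eq:fit}. We stay on this event from now on.

\emph{Step 3: small $\eps$.} Let $N$ be the largest $k$ with $\mu_k\ge\eps$. As $\eps\to0$, we have $N\to\infty$ uniformly in $\gamma$. By \eqref{eq:eig}, $N=o(L)$ uniformly over $\eps\ge e^{-L}$. Also $\lambda_N\ge1/2$, and $\lambda_k\le\gamma_1/N$ for $k\ge N+2$.

Let $P_k$ be the Gegenbauer polynomial of index $5/2$, normalized by $P_k(1)=1$, so that $P_k(\ip{x,\cdot})$ is a harmonic of degree $k$. It satisfies $|P_k|\le1$ and
\[
tP_k=\frac{k+5}{2k+5}P_{k+1}+\frac k{2k+5}P_{k-1},\qquad |P_k^{(j)}(\cos\theta)|\le\frac{Ck^{j-5/2}}{(\sin\theta)^{j+5/2}}\quad(j=0,1,2);
\]
see \citet[Sections 4.7 and 7.33]{Sz}. Put $\varphi(t)=(1-t^2)^4P_{N+8}(t)$. The bound gives $\|\varphi''\|_\infty\le CN^{-1/2}$. The recurrence gives $\varphi=\sum_{j=0}^8c_jP_{N+2j}$, where $\sum_j|c_j|\le16$ and $c_0\to2^{-8}$ as $N\to\infty$. By \eqref{eq:fit}, for large $N$ and $n$,
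\[
\sum_iw_{in}(x)\varphi(\ip{x,X_i})=\sum_jc_j\lambda_{N+2j}+O(n^{-1/60})\ge10^{-3}.
\]

Now let $H(t)=\sum_iw_{in}(x)|\ip{x,X_i}-t|$. For $|s|\le1$,
\[
\int_{-1}^1|s-t|\,\varphi''(t)\,dt=2\varphi(s),\qquad\int_{-1}^1|s-t|\,dt=1+s^2 .
\]
The first identity yields $\int|H|\ge cN^{1/2}$. The second, with \eqref{eq:fit}, yields $|\int H|\le C$. So $\sup_tH(t)\ge\frac14(\int|H|+\int H)\ge c'N^{1/2}$ for large $N$.

By \eqref{eq:crease} and \eqref{eq:fit}, $\inf_yJ_n(x,y)\le C-c''N^{1/2}$. At the apex $o=\delta_0$ we have $J_n(x,o)=1+r^2/6$. By Lemma~\ref{lem:cone} there is $\eps_0>0$ such that $d(\hat f_n(x),m(x))\ge cN^{1/4}$ for all $\eps\in[e^{-L},\eps_0]$.

\emph{Step 4: $\eps>\eps_0$.} Now $\sum_i|w_{in}(x)|\le1+4/\eps_0$, so $J_n(x,\cdot)$ is uniformly Lipschitz on bounded sets. Also $\lambda_1\le1/(1+\eps_0)$, and $\sum_iw_{in}(x)X_i=\lambda_1x+o(1)$ by \eqref{eq:fit}. By part 1,
\[
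J_n(x,m(x))-J_n(x,m(\lambda_1x))=r^2(1-\lambda_1)^2/6+o(1),
\]
which is bounded away from zero. So $d(\hat f_n(x),m(x))\ge c$ for large $n$. Steps 3 and 4 together give the function $\omega$. \qed

\subsection{Proof of Theorem~\ref{thm:examples}}

\emph{The smooth cases of part 1.} For subsets of a Hilbert space take $\rho_-=0$. On the unit sphere, $d^2(a,y)=(\pi/2-\arcsin\ip{a,y})^2$ is a power series in $\ip{a,y}$ with absolutely summable coefficients, and (F1) applies. A Cartan--Hadamard manifold has a global chart in which $d^2$ is smooth, so the Fourier argument from the proof of Theorem~\ref{thm:main} applies.

For tree space we need a lemma. Its proof uses the digit-by-digit comparison of integers familiar from communication complexity.

\begin{lemma}\label{lem:min}
For any functions $f_j:A\to[0,1]$ and $g_j:B\to[0,1]$, $j\le k$, the function $\min_j\{f_j(a)+g_j(y)\}$ has factorization norm at most a constant $C_k$.
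\end{lemma}

\begin{proof}
For $l\ge-1$ put $s_{lj}=\lfloor2^lf_j(a)\rfloor+\lfloor2^lg_j(y)\rfloor$ and $m_l=\min_js_{lj}$. Then $m_{-1}=0$, and the function equals $\sum_{l\ge-1}2^{-l-1}(m_{l+1}-2m_l)$. Each difference lies in $\{0,1,2\}$, and
\[
m_{l+1}-2m_l=\sum_{b=1}^2\prod_j\Bigl(1-\prod_i\mathbf 1\{s_{l+1,j}-2s_{li}<b\}\Bigr).
\]
After a shift, each indicator compares two nonnegative integers with $O(l+2)$ binary digits, one determined by $a$ and the other by $y$. Split it according to the first digit at which they differ. Each piece is the indicator that two prefixes agree, times an indicator in $a$, times an indicator in $y$. It has norm at most one, as we see by mapping prefixes to orthonormal vectors. By (F1), the norm of $m_{l+1}-2m_l$ is at most $C(l+2)^{k^2}$, and the series converges in norm.
\end{proof}

\emph{Tree space.} Identify a tree $a$ with its vector of edge lengths $(a_e)$, indexed by all splits $e$ of the leaves, with $a_e=0$ for absent splits. Given trees $a$ and $y$, consider the edges of each that are incompatible with some edge of the other. \citet{OP} show that these edges can be partitioned into nonempty sets $A_1,\dots,A_k$ for $a$ and $B_1,\dots,B_k$ for $y$, with the following properties. Here $\|\cdot\|$ denotes the Euclidean norm of the edge lengths in a set.
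\begin{enumerate}
\item[(i)] $A_i$ is compatible with $B_j$ for $i>j$, and the ratios $\|A_i\|/\|B_i\|$ are nondecreasing.
\item[(ii)] If $C\subset A_i$ and $D\subset B_i$ together meet every incompatible pair in $A_i\times B_i$, then $\|C\|^2/\|A_i\|^2+\|D\|^2/\|B_i\|^2\ge1$.
\item[(iii)] $d^2(a,y)=\sum_e(a_e-y_e)^2+2\sum_i\|A_i\|\|B_i\|$.
\end{enumerate}
Call a pair $(C,D)$ of sets of splits a \emph{cover} if $e\in C$ or $e'\in D$ for every ordered incompatible pair $(e,e')$. The family of covers is finite and does not depend on the trees. For $t>0$ put
\[
h_t(a,y)=\min_{(C,D)}\Bigl\{t\sum_{e\in C}a_e^2+t^{-1}\sum_{e\in D}y_e^2\Bigr\}.
\]
By (ii), $h_t\ge\sum_i\min(t\|A_i\|^2,t^{-1}\|B_i\|^2)$. By (i), equality holds. Indeed, the first entry of the minimum is the smaller one exactly for $i$ up to some $l$. We obtain a cover by putting $A_1,\dots,A_l$ and the splits absent from $a$ in $C$, and $B_{l+1},\dots,B_k$ and the splits absent from $y$ in $D$.

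Since $\int_0^\infty\min(t\alpha^2,t^{-1}\beta^2)\,dt/t=2\alpha\beta$, property (iii) becomes
\[
d^2(a,y)=\sum_e(a_e-y_e)^2+\int_0^\infty h_t(a,y)\,\frac{dt}t .
\]
On the unit ball $B$ about the origin, $h_t\le\min(t,1/t)$. So the two sums defining $h_t$, with their factors $t$ and $t^{-1}$, may each be truncated at that level without changing the minimum. By Lemma~\ref{lem:min}, $\|h_t\|_{B,B}\le C\min(t,1/t)$, which is integrable against $dt/t$. Hence $\Gamma(B,B)<\infty$ by (F1). Larger balls follow by scaling.

\emph{Part 2.} Suppose $d^2=\ip{u,v}$ on $SO(3)$ with $u,v$ bounded. As in the proof of Proposition~\ref{prop:suff}, we may take them Borel. The integral operator with kernel $d^2$, for Haar probability measure, is then a product of two Hilbert--Schmidt operators, and so is of trace class.

The distance is the rotation angle $\theta$. On $[-\pi,\pi]$ the function $\theta^2$ has Fourier coefficients $b_l=2(-1)^l/l^2$, $l\ge1$. The angle has Haar density $(1-\cos\theta)/(2\pi)$ there, and the irreducible characters satisfy $\chi_l(\theta)(1-\cos\theta)=\cos l\theta-\cos(l+1)\theta$. So the operator has the eigenvalue $(b_l-b_{l+1})/(2l+1)$ with multiplicity $(2l+1)^2$. Its trace norm is at least $\sum_{l\ge1}4/l=\infty$, a contradiction.

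Up to scale, $SO(3)$ is isometric to $\mathbb{RP}^3$, which embeds isometrically in $\mathbb{RP}^q$ and $\mathbb{CP}^q$ for $q\ge3$. Finally, $\W_2(\R^q)$ is a Euclidean cone, and Assumption~\ref{as:kernel} holds in Theorem~\ref{thm:wass} with $\gamma=1$ and $\eps_n=n^{-1/4}$. By Proposition~\ref{prop:suff}, this space is not of Krein type for $q\ge2$. \qed

\end{document}
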